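# Revenue Collapse under Learning in Uniform-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations, learning bidders drive the price in uniform-price auctions (UPAs) to zero, although these auctions have many positive-revenue equilibria. Existing theory excludes positive-revenue pure equilibria as limits. It leaves room for mixed limits and cycles, so it does not show that revenue falls. We prove that it does, without assuming convergence. Take two bidders, any number of units, any diminishing marginal values whose efficient allocation is unique and serves both bidders, and a sufficiently fine bid grid. Suppose both bidders run Hedge on the bids they observe, with any fixed learning rates and any positive initial weights. Then, with probability one, there is a last auction with a positive price, and the mixed strategies converge to a zero-price Nash equilibrium.

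We also examine how far the collapse extends. With any number of bidders, if none can gain by giving up part of its efficient allocation, Hedge with tolerance $t^\alpha$ pays $O(T^\alpha)$ in total over $T$ rounds. With three bidders and no such condition, collapse can fail. Finally, the payment rule is decisive: the same two learners keep paying positive prices under pay-as-bid or lowest-accepted-bid pricing.

**Key words:** learning in games; multi-unit auctions; algorithmic collusion; last-iterate convergence; equilibrium selection

## 1. Introduction

Markets for emission permits, government debt, and electricity run the same multi-unit auction many times, and bidders adjust their bids from experience. In the uniform-price auction (UPA), every winner pays the highest rejected bid. A bidder can therefore lower the price of the units it wins by lowering its bids for further units. The auction has equilibria in which all bidders do so and the seller earns nothing. It also has equilibria with substantial prices.

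Galgana, Golrezaei, and Teng [11] connect this selection problem to the California–Québec carbon market, where prices have often stayed near the floor. Revenue tends to zero in their simulations. To explain this, they introduce gap-based algorithms (GBAs) and prove that forgiving GBA dynamics cannot converge to a positive-revenue pure Nash equilibrium (PNE). As they note, this leaves mixed and correlated limits open. Play might also have no limit. Two standard tools do not settle the matter:

1. **Regret bounds and iterated strict dominance** retain every Nash equilibrium, including those with high prices.
2. **Local stability theory** singles out strict equilibria [12]. Zero-price equilibria are typically weak, because winning bids can move without changing the outcome.

We therefore ask:

> *Does learning itself drive the price to zero, and which features of the market are responsible?*

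### 1.1. Contributions

**Contribution 1: Global collapse with two bidders.** Our main result, Theorem 1, covers every two-bidder UPA in which the efficient allocation is unique and serves both bidders, provided the grid is fine. Under fixed-rate Hedge and related rules, the seller's undiscounted revenue over the infinite horizon is almost surely finite. Hedge also converges in the last iterate to a zero-price equilibrium. With slowly decreasing steps, Hedge is a no-regret algorithm and pays $o(\log T)$ in total (Corollary 1).

**Contribution 2: A comparison principle for rare actions.** A losing bid can be rewarded by opposing bids that occur with vanishing frequency. Time averages do not record such events. Lemma 2 compares their probabilities directly and can be applied repeatedly. This allows an induction on the price without knowing where the dynamics are heading.

**Contribution 3: More bidders.** Theorem 2 treats the version of Hedge simulated in [11], with any number of bidders. Total revenue is $O(T^\alpha)$ when no bidder can gain by surrendering an efficient unit. Proposition 2 shows that Theorem 1 fails for three bidders, even on arbitrarily fine grids.

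**Contribution 4: Payment rules.** Theorem 3 gives a positive price floor for the same two learners under pay-as-bid (PAB) and lowest-accepted-bid (LAB) pricing. A change of payment rule thus turns bounded total revenue into linearly growing revenue.

### 1.2. Related work

Our results draw on three lines of work. Table 1 lists the closest results.

| Work | Setting | Conclusion |
|---|---|---|
| Brânzei et al. [5] | UPA, more bidders than units | Core-stable bid profiles have price zero. |
| Kolumbus and Nisan [13] | Hedge, two bidders, one unit | The average second-price payment stays below the lower value. |
| Galgana et al. [11] | Forgiving GBAs, UPA | No positive-revenue PNE is a limit. |
| This work | Hedge, two bidders, many units | Play converges and total revenue is finite. |

*Table 1. Low-price results for highest-rejected-bid pricing.*

**1.2.1. Low-price equilibria.** Demand reduction and low-price equilibria are classical [2, 9, 17]. The contrast between highest-rejected-bid and lowest-accepted-bid pricing appears in [5, 6]. Ausubel and Schwartz [3] use backward induction to show that a two-bidder ascending auction ends immediately at a low price. Our induction has a similar economic logic, but our bidders submit sealed bids and do not reason about each other.

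**1.2.2. Learning in auctions and pricing.** Efficient bidding algorithms for multi-unit auctions are developed in [5, 10], and low UPA revenue is observed experimentally in [10, 11]. Convergence results for first-price auctions [1, 8] and price competition [4, 14] eliminate actions successively and reach competitive outcomes. Theorem 3 follows that pattern. Theorem 1 reaches the least competitive price, in a game where high-price equilibria survive iterated strict dominance.

**1.2.3. Weak dominance in evolutionary dynamics.** Tracking the ratio between an action and one that weakly dominates it is a standard technique [16], also used in [13]. Cressman and Schlag [7] prove convergence of interior replicator trajectories in generic perfect-information games. The UPA has simultaneous multidimensional moves and many payoff ties, so their theorem does not apply. Lemma 2 combines the ratio technique with the stay sets of [11].

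## 2. Preliminaries

**Notation.** For positive sequences, $f_t\lesssim g_t$ means $f_t=O(g_t)$, $f_t\ll g_t$ means $f_t/g_t\to0$, and $f_t\asymp g_t$ means that each is $O$ of the other. Positive constants $c,C$ never depend on time and may change between lines. Under realized feedback they may depend on the sample path.

**Static game setting.** There are $N\ge2$ bidders and $M\ge2$ identical units. Bidder $n$ has marginal values $v^n_1\ge\dots\ge v^n_M>0$. As in [11], its action set $\mathcal A^n$ consists of the nonincreasing integer vectors $b^n$ with $0\le b^n_m<v^n_m$. Money is measured in bid increments, so refining the grid scales up the values.

The $M$ highest bids are accepted. Ties between bidders follow a priority order, either fixed or drawn independently each round from a fixed distribution. A bidder's own equal bids are ranked by index. Each accepted bid pays the highest rejected bid in UPA, the lowest accepted bid in LAB, and its own amount in PAB. The payoff $u^n$ is value minus payment, averaged over the priority order.

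**Repeated game setting.** In round $t$, bidders independently use mixed strategies $p^n_t$. The other bidders then observe $q^n_t$. Under *expected feedback*, $q^n_t=p^n_t$. Under *realized feedback*, $q^n_t$ is the point mass on the bid vector drawn from $p^n_t$. Let $\mathrm{REV}_t$ be the expected revenue when bids are drawn from $q_t$.

Fix step sizes $\eta_t\in(0,1]$ with $S_t\doteq\sum_{\tau<t}\eta_\tau\to\infty$. The main case is $\eta_t=1$. Given arbitrary finite priors $U^n_0$, define scores and gaps by

$$U^n_t(a)\doteq U^n_0(a)+\sum_{\tau<t}\eta_\tau u^n(a,q^{-n}_\tau),\qquad \Delta^n_t(a)\doteq\max_b U^n_t(b)-U^n_t(a).$$

The cumulative frequencies of $a$ are

$$P^n_t(a)\doteq\sum_{\tau<t}\eta_\tau p^n_\tau(a),\qquad Q^n_t(a)\doteq\sum_{\tau<t}\eta_\tau q^n_\tau(a).$$

We extend these additively to sets and drop the superscript when the bidder is clear.

### 2.1. Pairwise Gap-Based Algorithms

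**DEFINITION 1 (Pairwise GBA).** A learning rule is a *pairwise GBA* if there is a nonincreasing function $\phi:\mathbb R\to(0,\infty)$ with $\int_0^\infty\phi<\infty$ such that, for all $t,a,b$,

$$p_t(a)\le\phi\big(\Delta_t(a)-\Delta_t(b)\big)\,p_t(b).\tag{1}$$

An action that falls far behind another becomes negligible relative to it. An action that stays within a bounded distance of another remains comparable to it. These are pairwise forms of the large-gap pruning and small-gap exploration of [11]. Different bidders may use different rules.

## 3. Relationship with Other Algorithm Classes

*Hedge* with rate $\lambda>0$ plays $p_t(a)\propto e^{\lambda U_t(a)}$.

**PROPOSITION 1 (Examples).** *Hedge, optimistic Hedge, and follow-the-perturbed-leader with i.i.d. exponential noise are pairwise GBAs. Hedge with $\eta_t=1/\log(t+2)$ has regret $O(T/\log T)$ against every sequence of opposing bids.*

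*Proof.* Any rule with $p_t(a)\asymp e^{-\lambda\Delta_t(a)}$ satisfies (1) with $\phi(s)=Ce^{-\lambda s}$. This covers Hedge. It also covers optimistic Hedge, which shifts each score by a bounded amount. With exponential noise of rate $\lambda$, the probability that $a$ leads lies between $e^{-\lambda\Delta_t(a)}/|\mathcal A^n|$ and $e^{-\lambda\Delta_t(a)}$.

For the regret bound, let $u_t$ be the round-$t$ payoff vector and put $\Lambda_t=-\log p_t(a)$. The Hedge update gives

$$u_t(a)-\langle p_t,u_t\rangle\le\frac{\Lambda_t-\Lambda_{t+1}}{\lambda\eta_t}+O(\eta_t).$$

Sum by parts, using $0\le\Lambda_t=O(t/\log(t+2))$ and $0\le\eta_t^{-1}-\eta_{t-1}^{-1}\le1/t$. ∎

The GBAs of [11] tolerate gaps of order $t^\alpha$ with $0<\alpha<1$. With unit steps, pairwise GBAs correspond to the boundary value $\alpha=0$. We return to growing tolerance in Section 6.1.

## 4. Rare Actions: A Comparison Principle

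In this section, two players run pairwise GBAs in an arbitrary finite game. By (1), all probabilities are positive. For two actions of one player, write $a\lesssim b$ if $p_t(a)\lesssim p_t(b)$, and $a\ll b$ if $p_t(a)\ll p_t(b)$.

Call $a$ *active* if $P_t(a)\to\infty$. Each player has an active action. If $a$ is active and $a\lesssim b$, then $b$ is active.

**LEMMA 1 (Frequencies).** *Almost surely, every action satisfies*

$$\tfrac12P_t(a)-O(1)\le Q_t(a)\le2P_t(a)+O(1),$$

*and every inactive action satisfies $p_t(a)\to0$.*

*Proof.* A random variable $Y\in[0,1]$ with mean $y$ satisfies $\mathbb Ee^{Y}\le e^{2y}$ and $\mathbb Ee^{-Y}\le e^{-y/2}$. Hence $e^{Q_t(a)-2P_t(a)}$ and $e^{P_t(a)/2-Q_t(a)}$ are nonnegative supermartingales. They are almost surely bounded, which proves the first claim.

Comparing each action with a score maximizer in (1) gives

$$\frac{1}{|\mathcal A^n|\,\phi(0)\,\phi(-\Delta_t(a))}\le p_t(a)\le\phi(\Delta_t(a)).$$

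Suppose $p_t(a)\ge\varepsilon$ infinitely often. Then $\Delta_t(a)$ is bounded at those times. Gaps move by $O(\eta_t)$ per round. After each such time, $p_t(a)$ therefore stays above a fixed positive constant until $S_t$ has grown by one. So $a$ is active. ∎

From now on we fix a sample path on which Lemma 1 holds.

**DEFINITION 2 (Covered pairs).** For actions $a,b$ of one player, define the following sets of opposing actions:

$$\mathrm{STAY}(a,b)\doteq\{s:u(a,s)>u(b,s)\},\qquad \mathrm{MOVE}(a,b)\doteq\{s:u(b,s)>u(a,s)\}.$$

The pair $(a,b)$ is *covered* if every active $s\in\mathrm{STAY}(a,b)$ satisfies $s\ll s'$ for some $s'\in\mathrm{MOVE}(a,b)$.

**LEMMA 2 (Comparison principle).** *Let $(a,b)$ be covered.*

1. *Then $a\lesssim b$.*
2. *If $\mathrm{MOVE}(a,b)$ contains an active action, then $a\ll b$.*
3. *If $\liminf_t p_t(\mathrm{MOVE}(a,b))>0$, then $a$ is inactive.*

*Proof.* Inactive actions have bounded cumulative frequency. Covering therefore gives $P_t(\mathrm{STAY})\le\varepsilon P_t(\mathrm{MOVE})+O_\varepsilon(1)$ for every $\varepsilon>0$. Since the game is finite, Lemma 1 and a small enough $\varepsilon$ give

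$$U_t(b)-U_t(a)\ge cQ_t(\mathrm{MOVE})-CQ_t(\mathrm{STAY})-O(1)\ge\tfrac c4P_t(\mathrm{MOVE})-O(1).$$

Parts 1 and 2 follow from (1). In part 3 we obtain $p_t(a)\le\phi(c'S_t-C')$, and

$$\sum_t\eta_t\,\phi(c'S_t-C')\le\int_0^\infty\phi\big(c'(s-1)-C'\big)\,ds<\infty.\qquad∎$$

## 5. Two Bidders: Global Revenue Collapse

**THEOREM 1 (Global revenue collapse).** *Consider a two-bidder UPA that satisfies two conditions.*

1. *Non-spectating: the efficient allocation gives each bidder at least one unit.*
2. *Fine grid: every other division of the units has welfare lower by at least $M^2$.*

*Suppose both bidders run pairwise GBAs, under either feedback model. Then almost surely there is a $k\in\{1,\dots,M-1\}$ such that*

$$\sum_{t=1}^\infty\eta_t\Pr\nolimits_{q_t}\big[\text{the price is positive or the allocation differs from }(k,M-k)\big]<\infty.\tag{2}$$

*If both bidders run Hedge, then $(p^1_t,p^2_t)$ converges almost surely to a Nash equilibrium with price zero.*

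Whenever the efficient allocation is unique, the second condition holds on all sufficiently fine grids. The limiting division $k$ may depend on the priors and the sample path, and we do not claim that it is efficient.

**COROLLARY 1 (Total revenue).** *Under the conditions of Theorem 1, the following hold almost surely.*

1. *If $\eta_t=1$, then $\sum_t\mathrm{REV}_t<\infty$. Under realized feedback, the price is zero and the allocation is constant from some round onward.*
2. *If $\eta_t\downarrow0$, then $\sum_{t\le T}\mathrm{REV}_t=o(1/\eta_T)$. In particular, the no-regret rule of Proposition 1 pays $o(\log T)$.*

*Proof.* Part 1 is immediate from (2). Part 2 follows from (2) and Kronecker's lemma. ∎

These markets do have positive-revenue equilibria. Let each bidder bid as high as possible on its efficient units and bid $r$ on all other units. This is a PNE with price $r$ for every nonnegative integer $r$ below the smallest marginal value. Theorem 1 therefore selects among equilibria.

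*Proof overview.* We first take each bidder's highest active bid for each unit. These two curves cross at some quantity $k$. The crossing divides each bid vector into a *head*, which bids for the bidder's share of $(k,M-k)$, and a *tail*, which bids for the opponent's share.

Suppose tail bids above $r$ are negligible relative to tail bids at $r$. A head bid that narrowly loses to $r$ is then worse than a slightly higher one, so such near misses become negligible as well. But near misses are the only reason to keep a tail bid at $r$ instead of $r-1$.

One difficulty remains: if both tails are at $r$, neither bidder can lower the price alone. Part 1 of Lemma 2 shows that each bidder keeps trying the lower tail. Each bidder's trials make lowering strictly profitable for the other, and part 2 then moves the induction to $r-1$. At the bottom, part 3 makes all positive tails inactive. Appendix A gives the full proof.

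## 6. More Bidders and Other Payment Rules

### 6.1. Markets in which no bidder concedes

Theorem 1 allows a bidder to prefer fewer units at a lower price. When values exclude this, collapse holds for any number of bidders, at an explicit rate.

**THEOREM 2 (Revenue is bounded by the tolerance).** *Consider a UPA with any number of bidders. Let $m_1,\dots,m_N$ be positive integers summing to $M$. Let $L\doteq\max_n\lceil v^n_{m_n+1}\rceil-1$ be the largest feasible bid for a further unit, and suppose*

$$v^n_{m_n}>m_nL+1\quad\text{for every }n.\tag{3}$$

*Under expected feedback with $\eta_t=1$, let every bidder play $p_t(a)\propto e^{U_t(a)/\theta_t}$, where $\theta_t\ge1$ is a common nondecreasing tolerance. Then*

$$\sum_{t\le T}\mathrm{REV}_t\le C\theta_T\quad\text{for every }T,$$

*where $C$ depends only on the auction and the priors.*

The choice $\theta_t=\sqrt t$ is the rule simulated in [11], and it gives total revenue $O(\sqrt T)$. When $N=M$, condition (3) says only that each bidder can bid more for its first unit than anyone can bid for a second.

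*Proof overview.* Under (3), defending one's own share is weakly dominant. A bid for a further unit is therefore defeated after it has been tried about $\theta_t$ times. A potential function turns this into a bound on the total frequency of such bids. See Appendix B.

### 6.2. Three bidders

**PROPOSITION 2 (Collapse can fail with three bidders).** *There are UPAs with $N=3$ and $M=6$ with the following properties. The efficient allocation serves every bidder, and its welfare margin is arbitrarily large. Under expected feedback, Hedge with a suitable fixed rate and finite priors converges to a mixed equilibrium. The expected price there exceeds one third of the highest marginal value excluded from the efficient allocation.*

*Proof overview.* Two bidders fight a war of attrition over one unit. The third either concedes that unit or outbids both. Its randomization sustains a fight that would unravel between two bidders alone. Only the third bidder violates (3). See Appendix C.

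### 6.3. Pay-as-bid and lowest-accepted-bid pricing

**THEOREM 3 (A price floor under PAB and LAB).** *Consider a two-bidder PAB or LAB auction in which bidder 1 has priority. Suppose $\underline\pi\doteq\lfloor\min\{v^1_M,v^2_M\}\rfloor-M\ge1$. If both bidders run pairwise GBAs, under either feedback model, then almost surely*

$$\Pr\nolimits_{p_t}[\text{every accepted bid is at least }\underline\pi]\to1.$$

*Expected revenue per round is therefore at least $M\underline\pi-o(1)$.*

*Proof overview.* Under these rules a rejected bid costs its owner nothing. The lowest rejected bids are then worth raising, and Lemma 2 drives an induction upward from zero. See Appendix D.

## 7. Extensions and Additional Considerations

**Reserve prices.** Suppose all bids must be at least an integer reserve, which lies below every marginal value. Subtracting the reserve from all values and bids gives our model. Theorem 1 then says that the price ends at the reserve.

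**Limitations.** Theorem 1 does not bound the time of the last positive price, and we do not know the smallest margin that could replace $M^2$. Its proof uses bounded tolerance. Under growing tolerance, bidders gradually forget why their winning bids were high, and we have not settled this case when (3) fails. Finally, Proposition 2 uses specially chosen priors. Whether almost every run collapses with three or more bidders remains open.

## 8. Conclusion

Two learning bidders who share a uniform-price market eventually stop paying for it. They need no communication, no punishment strategies, and no knowledge of each other's values. It is enough that they favor actions with higher scores and keep trying actions with similar scores.

For market design, the cause is that rejected bids set the price. The same bidders, running the same algorithms, keep paying when the price is set by accepted bids.

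# Appendix. Proofs and Additional Details

## A. Proof of Theorem 1

### A.1. Slots

Write $x_j=b^1_j$ and $v_j=v^1_j$. List bidder 2 in reverse order, with $z_j=b^2_{M+1-j}$ and $w_j=v^2_{M+1-j}$. Thus $x,v$ are nonincreasing and $z,w$ are nondecreasing.

Exactly one of $x_j,z_j$ is accepted, namely the higher-ranked one. We say that its owner *wins slot $j$*. Bidder 1 wins an initial segment of the slots, and the price is $\max_j\min\{x_j,z_j\}$. Since $v_j-w_j$ is nonincreasing, the two conditions of the theorem give

$$v_1>w_1,\qquad w_M>v_M,\qquad |v_j-w_j|\ge M^2\ \text{ for all }j.\tag{4}$$

Exchanging the bidders and reversing the slots preserves the model. Every statement below therefore has a *mirror* statement for the other bidder.

We use two facts, each for a fixed priority order.

*Lowering.* If a bidder lowers some entries and still wins the same slots, the price does not rise. Its payoff therefore does not fall.

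*Raising.* Let a feasible $x'$ be obtained from $x$ by raising entries in slots $j\le i$, and suppose $x'$ wins slot $i$ against $z$. If $x$ also wins slot $i$, the two outcomes coincide. Otherwise, bidder 1 gains at least

$$(v_i-z_i)-(i-1)(z_i-x_i).\tag{5}$$

Indeed, $x$ wins fewer than $i$ slots at a price of at least $x_i$. The vector $x'$ wins exactly $i$ slots at price $\max\{z_i,x_{i+1}\}=z_i<v_i$, with $x_{M+1}\doteq0$.

### A.2. The highest active bids separate

Let $X_j$ be the largest $x_j$ over active $x$, and let $Z_j$ be the largest $z_j$ over active $z$.

**LEMMA 3 (Separation).** *There is a $k\in\{1,\dots,M-1\}$ with $X_k>Z_k+M$ and $Z_{k+1}>X_{k+1}+M$.*

*Proof.* Consider a slot with $v_j>w_j$, and suppose that $j=1$ or $X_j\ge Z_j-M$. Take an active $x$ with $x_j=X_j$. Form $x'$ by raising each of its first $j$ entries to at least $\lceil v_j\rceil-1$. This vector is feasible, and by (4) it wins slot $j$ against every $z$.

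Against an active $z$, expression (5) is positive. This is clear for $j=1$, and otherwise (5) is at least $M^2-(M-1)M$. So $\mathrm{STAY}(x,x')$ has no active element, and $x'$ is active by Lemma 2. Hence $X_j\ge v_j-1>Z_j+M$.

This argument and its mirror show that $|X_j-Z_j|>M$ in every slot, with $X_1>Z_1$ and $X_M<Z_M$. Let $k$ be the last slot with $X_k>Z_k$. ∎

The *head* of $x$ consists of slots $j\le k$, and its *tail* consists of slots $j>k$. For $z$ the roles are reversed. The *height* of an action is its largest tail entry, so $h(x)=x_{k+1}$ and $h(z)=z_k$. Let $T_ra$ be the feasible action obtained by lowering every tail entry above $r$ to $r$.

We prove the following for all integers $r\ge0$:

> $\mathbf H(r)$: every active action $a$ of either bidder with $h(a)>r$ satisfies $a\ll T_ra$.

For large $r$ it holds vacuously. We proceed by downward induction.

### A.3. Near misses are negligible

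Fix $r\ge0$. Call an entry *exposed* if it lies in $\{r-1,r\}$ and loses with positive probability to an opposing bid of $r$. Let $a^+$ be obtained from $a$ by raising all head entries in $\{r-1,r\}$ to $r+1$.

**LEMMA 4 (Near misses).** *Assume $\mathbf H(r)$. Let $x$ have an exposed head entry, and let $i$ be the last head slot with $x_i\in\{r-1,r\}$. Suppose some active $z$ has $z_i=r$. Then $x^+$ is feasible, and*

$$\mathrm{STAY}(x,x^+)\subseteq\{z:z_i>r\},\qquad \mathrm{MOVE}(x,x^+)\supseteq\{z:z_i=r\}.\tag{6}$$

*Moreover, $(x,x^+)$ is covered and $x\ll x^+$.*

*Proof.* Lemma 3 gives $r\le Z_k<v_k-M$. Thus $x^+$ does not overbid, and it is nonincreasing by construction. The entry $x_i$ is exposed, since it is no larger than the given exposed entry.

If $z_i\le r$, then $x^+$ wins slot $i$. When $x$ also wins it, nothing changes. When $x$ loses it, (5) gives a gain of at least $(v_k-r)-(M-1)>0$. The second case has positive probability if $z_i=r$. This proves (6).

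An active $z$ with $z_i>r$ satisfies $z\ll T_rz$ by $\mathbf H(r)$, and $(T_rz)_i=r$. So the pair is covered. Its move set contains an active action by hypothesis, and part 2 of Lemma 2 gives $x\ll x^+$. ∎

### A.4. Lowering the tails by one increment

Let $r\ge1$ and write $a^-=T_{r-1}a$. If $h(z)=r$, then

$$x_k\text{ surely outranks a bid of }r\ \text{ and }\ h(x)\le r-1\quad\Longrightarrow\quad x\in\mathrm{MOVE}(z,z^-).\tag{7}$$

Indeed, $z$ and $z^-$ both win exactly $M-k\ge1$ units, at prices $r$ and $r-1$ respectively.

**LEMMA 5 (Lowering is covered).** *Assume $\mathbf H(r)$ with $r\ge1$. If $a$ is active and $h(a)=r$, then $(a,a^-)$ is covered.*

*Proof.* By symmetry, let $a=z$ belong to bidder 2.

*Step 1: every stay action is a near miss.* We claim that every $x\in\mathrm{STAY}(z,z^-)$ satisfies $x\ll x^+$ and $h(x^+)\le r$, and that one of the following holds:

- (A) $x^+\in\mathrm{MOVE}(z,z^-)$;
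- (B) $x_k=x_{k+1}=r$, and $x_k$ is exposed.

By the lowering fact, under some priority order $z$ wins a slot $j$ that $z^-$ loses. Then $j\le k$, $z_j=r$, and $x_j$ is exposed. In particular, $h(x^+)=x_{k+1}\le r$.

Let $i\ge j$ be the last head slot with $x_i\in\{r-1,r\}$. Since $z_j\le z_i\le z_k$, we have $z_i=r$. Lemma 4 gives $x\ll x^+$.

Suppose (B) fails. If $i<k$, then $x_{i+1}\le r-2<z^-_{i+1}$. If $i=k$, then $x_{i+1}\le r-1<z^-_{i+1}$. In both cases $x^+$ wins exactly the first $i$ slots against both $z$ and $z^-$, at prices $r$ and $r-1$ respectively. Bidder 2 wins $M-i\ge1$ units, so (A) holds.

*Step 2: the case in which both tails are at $r$.* Let $x$ be an active stay action satisfying (B), and put $y=x^+$. Then $y$ is active, $y_k=r+1$, and $h(y)=r$. By (7), $y^-\in\mathrm{MOVE}(z,z^-)$. It therefore suffices to show $x\ll y^-$.

For an action $s$ of bidder 2, write $u^1(y^-,s)-u^1(x,s)=D_1(s)+D_2(s)$, where

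$$D_1(s)\doteq u^1(y,s)-u^1(x,s),\qquad D_2(s)\doteq u^1(y^-,s)-u^1(y,s).$$

By (6) with $i=k$, we have $D_1(s)\ge0$ when $s_k\le r$, and $D_1(s)>0$ when $s_k=r$. If $s_{k+1}>r$, then $y$ and $y^-$ win the same slots, so $D_2(s)\ge0$. Hence

$$s_k=r<s_{k+1}\quad\Longrightarrow\quad s\in\mathrm{MOVE}(x,y^-).\tag{8}$$

Every element of $\mathrm{STAY}(x,y^-)$ has $s_k>r$ or $D_2(s)<0$. Let $s$ be any active action with one of these two properties.

- If $s_k>r$, then $s\ll T_rs$ by $\mathbf H(r)$, and (8) applies to $T_rs$.
- If $D_2(s)<0$, apply the mirror of Step 1 to the active action $y$. It gives $s\ll s^+$ and $s^+_k\le r$. In case (A), $D_2(s^+)>0$ and $D_1(s^+)\ge0$. In case (B), (8) applies to $s^+$.

In every case, $s\ll s'$ for some $s'\in\mathrm{MOVE}(x,y^-)$, and this $s'$ is active. So $(x,y^-)$ is covered.

Its move set contains an active action. If $D_2(z)\ge0$, it contains $z$, because $z_k=r$. Otherwise it contains the action $s'$ just constructed for $s=z$. Part 2 of Lemma 2 now gives $x\ll y^-$. ∎

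### A.5. Completing the proof

*Step 1: $\mathbf H(r)$ implies $\mathbf H(r-1)$ for $r\ge1$.* Let $z$ be active with $h(z)=r$. Choose an active $x$ with $x_k=X_k$. Lemma 3 gives $x_k>Z_k\ge r$.

By $\mathbf H(r)$, the action $T_rx$ is active. By Lemma 5 and part 1 of Lemma 2, so is $T_{r-1}x$. This last action lies in $\mathrm{MOVE}(z,z^-)$ by (7). Lemma 5 and part 2 of Lemma 2 therefore give $z\ll z^-$.

If instead $z$ is active with $h(z)>r$, then $T_rz$ is active with height $r$. Hence $z\ll T_rz\ll T_{r-1}z$. The mirror argument treats bidder 1. Thus $\mathbf H(r)$ holds for every $r\ge0$.

*Step 2: every active action has height zero.* By $\mathbf H(0)$ and Lemma 1, each bidder's height is zero with probability tending to one.

Suppose some active $z$ has positive height. By $\mathbf H(1)$ we may take $h(z)=1$. Apply Lemma 4 with $r=1$ and $i=k$. It shows that $p_t(x)\to0$ for every $x$ whose $k$th entry can lose to a bid of 1. By (7), $p_t(\mathrm{MOVE}(z,T_0z))\to1$.

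The pair $(z,T_0z)$ is covered by Lemma 5. Part 3 of Lemma 2 then makes $z$ inactive, a contradiction. The mirror argument treats bidder 1.

*Step 3: the outcome settles.* Let $E^n$ be the set of bidder $n$'s actions that have a zero tail and whose head entries surely outrank a bid of zero. Every profile in $E^1\times E^2$ has allocation $(k,M-k)$ and price zero.

Suppose $x$ has height zero but $x\notin E^1$. Then $x_k$ is exposed at $r=0$. By Lemma 4, $(x,x^+)$ is covered and its move set contains $\{z:z_k=0\}$. This set has probability tending to one, so $x$ is inactive. With the mirror argument, every active action of bidder $n$ lies in $E^n$. By Lemma 1, $Q^n_t(\mathcal A^n\setminus E^n)$ is bounded, which proves (2).

*Step 4: Hedge converges to an equilibrium.* Any $a,b\in E^n$ earn the same payoff against every active opposing action. The increments of $U_t(a)-U_t(b)$ are therefore absolutely summable. Under Hedge, $p_t(a)/p_t(b)$ converges to a positive finite limit. All other actions have vanishing probability. Hence $p^n_t$ converges to some $p^n_\infty$ with support $E^n$.

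We have $P^n_t/S_t\to p^n_\infty$. Since $\sum_t\eta_t^2/S_{t+1}^2<\infty$, the martingale strong law gives $(Q^n_t-P^n_t)/S_t\to0$ almost surely. If some $b$ were strictly better than $a\in E^n$ against $p^{-n}_\infty$, then $U_t(b)-U_t(a)\to\infty$. This would force $p_t(a)\to0$, a contradiction. So $p_\infty$ is a Nash equilibrium. ∎

## B. Proof of Theorem 2

Here the head of bidder $n$ is its first $m_n$ bids, and the tail is the rest. Only head bids can exceed $L$. Consequently, every bid above $L$ is accepted and the price is at most $L$. Call an action *firm* if all its head bids exceed $L$. Let $b^\uparrow$ be obtained from $b$ by raising its head bids to at least $L+1$. This is feasible by (3).

*Step 1: raising the head is weakly dominant.* Fix the opposing bids and the priority order. If the whole head of $b$ is accepted, then $b^\uparrow$ gives the same outcome. Otherwise $b^\uparrow$ gains at least $v^n_{m_n}-m_nL>1$. Therefore

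$$p_t(b)\le C\,p_t(b^\uparrow)\exp\Big(-\frac1{\theta_t}\sum_{\tau<t}\Pr\nolimits_{p^{-n}_\tau}[\text{a head bid of }b\text{ is rejected}]\Big).\tag{9}$$

In particular, each bidder is firm with probability at least $c$ in every round.

*Step 2: repeated challenges are defeated.* For each bidder, fix a firm action $o^n$ with a zero tail. Call a firm action with a nonzero tail a *challenge*. For a firm action $a$ of bidder $n$ and an opposing profile $s$, put $d(a,s)=u^n(a,s)-u^n(o^n,s)$. If $a$ has a zero tail, then $d(a,\cdot)=0$. If $a$ is a challenge, then $d(a,o^{-n})\le-1$.

Suppose $d(a,s)>0$. Then, under some priority order of positive probability, the first tail bid of $a$ is accepted. It must outrank the last head bid in the action $b$ of some opponent $n'$.

Under that order, this head bid of $b$ is rejected whenever $n$ plays $a$ and all remaining bidders are firm. Indeed, it is outranked by the other $M-1$ head bids and by the tail bid of $a$. So (9) gives $p_t(b)\le Ce^{-cP_t(a)/\theta_t}$. Summing over all such $n'$ and $b$,

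$$\Pr\nolimits_{s\sim p^{-n}_t}[d(a,s)>0]\le Ce^{-cP_t(a)/\theta_t}.\tag{10}$$

*Step 3: a potential function.* For bidder $n$, define

$$\Psi_t\doteq\theta_t\log\sum_{a\text{ firm}}e^{(U_t(a)-U_t(o^n))/\theta_t}\ \ge0.$$

Let $\hat p_t$ be $p_t$ conditioned on firm actions. Then $p_t(a)\le\hat p_t(a)\le Cp_t(a)$ for firm $a$, and $\hat p_t(o^n)=e^{-\Psi_t/\theta_t}$.

With the scores fixed, the derivative of $\Psi$ in $\theta$ is an entropy, so it is at most $\log|\mathcal A^n|$. With $\theta_t$ fixed, updating the scores changes $\Psi$ by

$$\theta_t\log\sum_a\hat p_t(a)e^{\mathbb E_s d(a,s)/\theta_t}\le\sum_a\hat p_t(a)\,\mathbb E_s\big[e^{d(a,s)}-1\big].$$

Here we used $\log y\le y-1$, Jensen's inequality, and $\theta(e^{d/\theta}-1)\le e^d-1$ for $\theta\ge1$.

Put $g_t=\prod_{n'\ne n}p_t(o^{n'})$. By Step 2,

$$\Psi_{t+1}-\Psi_t\le(\theta_{t+1}-\theta_t)\log|\mathcal A^n|+\sum_{a\text{ challenge}}p_t(a)\Big(Ce^{-cP_t(a)/\theta_t}-\frac{g_t}2\Big).$$

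Comparison with an integral gives $\sum_{t<T}p_t(a)e^{-cP_t(a)/\theta_t}\le e^c\theta_T/c$. Since $\Psi_1\le C\theta_1$, summing yields

$$\Psi_T+\frac12\sum_{t<T}g_t\,p_t(\text{challenges})\le C\theta_T.\tag{11}$$

*Step 4: the revenue bound.* Both terms in (11) are nonnegative. The first gives $p_T(o^n)\ge c$ for every bidder and every $T$, so $g_t\ge c$. The second then gives $P_T(\text{challenges})\le C\theta_T$. By (9), the same bound holds for all actions with a nonzero tail. The price is zero when all tails are zero, and the theorem follows. ∎

## C. Proof of Proposition 2

Give priority to lower-indexed bidders. Bidders 1 and 2 have values $(H,v,1,1,1,1)$. Bidder 3 has values $(H,H,H,v',1,1)$. We choose $v<v'<H$ below.

Call the five bids with value $H$ *core* bids. Let $y_n$ be bidder $n$'s next bid. All later bids must be zero. When every core bid is accepted, the highest-ranked $y_n$ wins the sixth unit and the price is the median of $y_1,y_2,y_3$. We first solve this reduced game.

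*Step 1: bidders 1 and 2.* Fix a large integer $R$ and a small $\varepsilon>0$. Choose $v>R+1$ so that $f(r)\doteq1/(v-r)$ satisfies $\sum_{r=0}^Rf(r)=1+\varepsilon$. Both bidders draw their bids from $f$ on $\{0,\dots,R\}$. Bidder 1 removes mass $\varepsilon$ at $R$, and bidder 2 removes it at $0$.

Bidder 3 bids $0$ or $Y\doteq\lceil v'\rceil-1$, each with probability $1/2$. Step 2 ensures that $Y>v$. Raising a bid from $r-1$ to $r$ changes the payoffs of bidders 1 and 2 by, respectively,

$$\tfrac12\big[(v-r)\Pr(y_2=r)-1\big]\qquad\text{and}\qquad\tfrac12\big[(v-r+1)\Pr(y_1=r-1)-1\big].$$

Both expressions vanish for $1\le r\le R$ and are negative for $r>R$. The best responses of these bidders are exactly $0,\dots,R$.

*Step 2: bidder 3.* Let $\overline y=\max\{y_1,y_2\}$ and $\underline y=\min\{y_1,y_2\}$. Raising $y_3$ from $r$ to $r+1$ changes bidder 3's payoff by

$$G(r)=(v'-r)\Pr(\overline y=r)-3\Pr(\underline y\le r<\overline y).$$

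This is zero for $r>R$. Set $v'=\mathbb E\overline y+3\,\mathbb E(\overline y-\underline y)$, so that $\sum_{r=0}^RG(r)=0$.

First take $\varepsilon=0$, and let $F$ be the common distribution function of $y_1,y_2$. As $R\to\infty$, the distribution function of $y_1/v$ tends to $-\log(1-u)$ on $[0,1-1/e]$. Integration gives

$$\frac{\mathbb Ey_1}v\to\frac1e,\qquad\frac{\mathbb E\overline y}v\to\frac4e-1,\qquad\frac{\mathbb E(\overline y-\underline y)}v\to\frac6e-2.$$

Thus $v'/v\to22/e-7>1$, and the welfare margin $v'-v$ tends to infinity. For $0\le r\le R$,

$$\frac{G(r)}{F(r)}=\frac{v'-r}{v-r}\Big(2-\frac1{(v-r)F(r)}\Big)-6\big(1-F(r)\big).$$

This is strictly increasing, because $v'>v$ and $(v-r)F(r)$ starts at 1 with positive increments $1-F(r-1)$. Hence $G$ changes sign once, from negative to positive. Its sum is zero, so the bids $1,\dots,R$ are strictly worse than $0$.

The best responses of bidder 3 are therefore $0$ and all bids above $R$. The expected price is $\frac12\mathbb E(\overline y+\underline y)>v/3$ for large $R$. These conclusions persist for small $\varepsilon>0$ by continuity.

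*Step 3: the full game.* Let $H$ be a large integer and put all core bids at $H-1$. Call the resulting profile $\sigma$. Prices never exceed $Y$. Against $\sigma$, an action whose core bid can be rejected therefore loses at least $cH-O(1)$, with constants independent of $H$.

For large $H$, the best-response set $B^n$ thus consists of the actions whose core bids are surely accepted against $\sigma$ and whose $y_n$ is optimal in the reduced game. Every profile in $B^{-n}$ lies coordinatewise below a profile in the support of $\sigma^{-n}$. So all core bids are accepted throughout $B^1\times B^2\times B^3$.

Perturb $\sigma$ slightly so that every element of each $B^n$ has positive probability. Keep the laws of $y_1$ and $y_2$, and the probability that $y_3=0$, unchanged. Actions in $B^n$ keep their payoffs, and all other actions remain strictly worse. We obtain an equilibrium $\sigma^*$ with the same expected price, in which every unsupported action $a$ has a payoff deficit $\delta(a)>0$.

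*Step 4: a convergent trajectory.* With $\eta_t=1$ and a small rate $\lambda$, the Hedge update is a smooth local diffeomorphism of the affine hull of the strategy space near its fixed point $\sigma^*$. Let $W$ be the sum of the generalized eigenspaces of its derivative whose eigenvalues have modulus below one. By the stable manifold theorem [15, Theorem III.7], there is a $C^1$ manifold through $\sigma^*$, tangent to $W$, whose points converge to $\sigma^*$.

The derivative multiplies each unsupported coordinate by $e^{-\lambda\delta(a)}<1$. These coordinates therefore vanish on the remaining generalized eigenspaces, and $W$ projects onto them. So the manifold contains points near $\sigma^*$ at which all unsupported coordinates are positive. Such a point has full support and corresponds to finite priors. ∎

## D. Proof of Theorem 3

We use the slots of Appendix A.1. Assign *rank* $2b+1$ to a bid $b$ of bidder 1 and rank $2b$ to a bid $b$ of bidder 2. The higher rank wins each slot, and each rank has one *owner*.

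Let $\rho^n_j$ be the lowest rank in slot $j$ among bidder $n$'s active actions. Put

$$I_\ell\doteq\{j:\rho^1_j\le\ell\text{ and }\rho^2_j\le\ell\}.$$

For $\ell\le2\underline\pi$ and an active action $a$ of the owner of $\ell$, let $a^{[\ell]}$ raise to $\ell$ every entry of lower rank in a slot of $I_\ell$.

This action is feasible. Suppose bidder 1's slot $j$ is raised and an earlier slot $j'$ has rank below $\ell$. Then $\rho^1_{j'}<\ell$ and $\rho^2_{j'}\le\rho^2_j\le\ell$, so $j'$ is raised too. The case of bidder 2 is symmetric.

We prove by induction on $\ell$ that either $a^{[\ell]}=a$ or $a\ll a^{[\ell]}$. In both cases $a^{[\ell]}$ is active. The claim is trivial for $\ell=0$.

*Step 1: the effect of raising.* Assume the claim for some $\ell<2\underline\pi$. Let $a$ be an active action of the owner of $\ell+1$, and suppose $a'=a^{[\ell+1]}$ raises a nonempty set $J$ of slots. By parity, $J\subseteq I_\ell$.

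Let $s$ be an active opposing action with rank at least $\ell$ throughout $J$. Then $a$ loses every slot of $J$, while $a'$ wins those in which $s$ has rank exactly $\ell$. If there are none, the accepted bids and the payoffs are unchanged.

If there are some, then $a'$ is strictly better. This is immediate under PAB. Under LAB, note that every slot of the profile $(a,s)$ contains a rank of at least $\ell$. It comes from $s$ on $J$ and from $a$ on $I_\ell\setminus J$. Outside $I_\ell$ it exists because both actions are active. So the old price is at least $\lfloor\ell/2\rfloor$, and the new price is at most $\lfloor(\ell+1)/2\rfloor\le\underline\pi$. Each new unit brings a surplus of at least $M$, while the old units cost at most $M-1$ more in total.

*Step 2: the induction.* By Step 1, an active $s\in\mathrm{STAY}(a,a')$ has rank below $\ell$ somewhere in $J$. By the induction hypothesis, $s\ll s^{[\ell]}$. By Step 1, $s^{[\ell]}\in\mathrm{MOVE}(a,a')$. So $(a,a')$ is covered.

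For $j\in J\subseteq I_\ell$, some active $s$ has rank at most $\ell$ in slot $j$. Then $s^{[\ell]}$ is an active element of $\mathrm{MOVE}(a,a')$. Part 2 of Lemma 2 gives $a\ll a'$.

*Step 3: the floor.* Take $\ell=2\underline\pi$. With probability tending to one, both bidders play active actions and bidder 2's action satisfies $z=z^{[\ell]}$. Every slot then contains a bid of rank at least $2\underline\pi$. Hence every accepted bid is at least $\underline\pi$. ∎
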